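# Selection and Error Estimation Are Equivalent up to a Logarithm in Symmetric Convex Models with a Known Marginal

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bartlett, Boucheron and Lugosi showed how to turn error estimates into selection rules. We prove a converse for binary classification with a known marginal distribution, when the regression function lies in a given convex set that is invariant under flipping all labels. The class of classifiers is arbitrary. Suppose some rule selects a member of the class with expected excess loss at most $S$ throughout the model. Then the same $n$ observations suffice to estimate the losses of all members simultaneously, up to a common additive constant, with error $O(S\log n)$.

The estimate is an empirical loss in which each classifier is replaced by a fixed surrogate function. The surrogates are built, not necessarily efficiently, from the behaviour of the rule on random labels. Both minimax risks are therefore within a factor $O(\log n)$ of the smallest possible sum of a bias and a Rademacher penalty. In particular, in every such model, classification is as hard as $L^1$ regression up to this factor.

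The same argument determines, within a factor $O(\log d)$, the minimax risk of estimating a $d$-dimensional Gaussian mean in any norm over any compact symmetric convex set. The factor in this last formula cannot be replaced by a constant.

## 1 Introduction

A label $Y\in\{-1,1\}$ is to be guessed from an observation $X$ with distribution $\mu$. Write $\eta(x)=\mathbb E[Y\mid X=x]$ for the regression function, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. A *classifier* is a measurable function $f$ with values in $[-1,1]$, where intermediate values stand for randomized guesses. Its probability of error is
$$L(f)=\frac{1-\langle\eta,f\rangle}{2}.$$
The data are $n$ independent pairs $(X_i,Y_i)$ with $\mathbb E[Y_i\mid X_i]=\eta(X_i)$. We only require that the distributions of the $X_i$ average to $\mu$, so both i.i.d. samples and fixed designs are covered.

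We assume that $\mu$ is known and that $\eta$ lies in a known set $\Theta$, the *model*. Fix a class $\mathcal F$ of classifiers, which need not contain the Bayes classifier. To avoid questions of measurability, all classes are countable. When $L^2(\mu)$ is separable, any class may be replaced by a countable dense subset.

There are two natural tasks. The first is to select a good member of $\mathcal F$. Its minimax risk is
$$S_n=\inf_{\widehat f}\ \sup_{\eta\in\Theta}\ \mathbb E\Big[L(\widehat f)-\inf_{f\in\mathcal F}L(f)\Big],$$
where $\widehat f$ ranges over all rules, possibly randomized, with values in $\mathcal F$. The second is to estimate the losses of all members. A common shift of the estimates does not affect comparisons, so we define
$$U_n=\inf_{\widehat L}\ \sup_{\eta\in\Theta}\ \mathbb E\,\operatorname{osc}(\widehat L-L),\qquad \operatorname{osc}(\phi)=\sup_{f\in\mathcal F}\phi(f)-\inf_{f\in\mathcal F}\phi(f).$$

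Minimizing an estimate gives a selection rule, so $S_n\le U_n$. Bartlett, Boucheron and Lugosi [6] developed the passage from estimates to rules into a general method of model selection. Their most widely used penalties measure how well a class fits flipped or random labels.

How much is lost by selecting in this way? One might expect a great deal, since a selection rule only has to find one good classifier and can ignore the rest. For the worst case over all distributions, VC theory shows that little is lost. But the purpose of [6] was to do better for specific distributions, and there the empirical loss can be useless. Suppose, for instance, that $\mathcal F$ is dense among all classifiers on $[0,1]$, $\mu$ is uniform, and $\Theta$ is a Lipschitz ball. Then $S_n\to0$, although the class may fit every labeling of the sample.

We show that little is lost if the empirical loss is computed for modified classifiers. A *family of surrogates* is a uniformly bounded family $W=(w_f)_{f\in\mathcal F}$ of real measurable functions. It defines the error estimate
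$$\widehat L_W(f)=\frac12-\frac1{2n}\sum_{i=1}^nY_iw_f(X_i).$$
Its *bias* and its *Rademacher penalty* are
$$\beta(W)=\sup_{f\in\mathcal F}\sup_{\eta\in\Theta}|\langle\eta,f-w_f\rangle|,\qquad M_n(W)=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_iw_f(X_i),$$
where the $\sigma_i$ are independent fair signs. For $w_f=f$, the bias is zero and $M_n$ is the mean of the randomized penalty of [6] and Koltchinskii [20]. Put
$$K_n=\inf_W\big[\beta(W)+2M_n(W)\big].$$
Our main result is that, for every class, every known marginal, and every convex model with $\Theta=-\Theta$,
$$S_n\le U_n\le K_n\le(48\log_2n+256)\,S_n. \tag{1}$$

In Section 2 we prove a decomposition theorem in Hilbert space, from which the surrogates are obtained. Section 3 applies it. Section 3.1 proves (1), Section 3.2 compares classification with regression, Section 3.3 treats sequences of classes, and Section 3.4 treats Gaussian observations and arbitrary norms. Section 4 lists the standard inequalities used in the proofs. The examples of Section 5 show that (1) fails if any one of its hypotheses is dropped, and that the logarithm in the Gaussian formula is nearly optimal. We do not know whether a logarithm is needed between $S_n$ and $U_n$. Table 1 collects the notation.

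| Symbol | Meaning |
|---|---|
| $\Theta$ | model: a set of regression functions or of mean vectors |
| $S_n$ | minimax excess loss of selection from $\mathcal F$ |
| $U_n$ | minimax error of estimating all losses in $\mathcal F$ |
| $w_f$, $W$ | surrogate of $f$, family of surrogates |
| $\beta(W)$, $M_n(W)$ | bias and Rademacher penalty of $W$ |
| $K_n$ | infimum of $\beta(W)+2M_n(W)$ |
| $\nu$ | distribution of the selected element under pure noise |
| $\mathrm{KL}(Q,\nu)$ | Kullback–Leibler divergence of $Q$ from $\nu$ |

Table 1: Notation.

For the distribution-free relation between learning and uniform convergence, see Vapnik and Chervonenkis [25] and Alon, Ben-David, Cesa-Bianchi and Haussler [1]. For settings where it fails, see Benedek and Itai [7] and Shalev-Shwartz, Shamir, Srebro and Sridharan [22]. Simultaneous error estimates other than the empirical loss are studied by Buescher and Kumar [9] and by Hopkins, Kane, Lovett and Mahajan [16].

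Hu, Peale and Reingold [17] study essentially our second task, for a known marginal and general $\Theta$ and $\mathcal F$. Their upper and lower bounds on the sample size are in terms of metric entropy, and differ by a power of the accuracy. Boosting arguments in the style of Trevisan, Tulsiani and Vadhan [23] reduce the second task to the first, but use a number of adaptive calls that is polynomial in the inverse accuracy. Casacuberta et al. [10] give efficient reductions in the opposite direction. The point of (1) is that the sample size is unchanged and the rate is preserved up to a logarithm.

Devroye, Györfi and Lugosi [12, Section 6.7] show that classification is easier than regression for each fixed distribution. Yang [27] found that the minimax rates nevertheless agree for many function classes.

In the Gaussian model, linear estimates of a *single* linear functional are nearly minimax over symmetric convex sets, by Ibragimov and Khasminskii [18] and Donoho [13]. A union bound extends this to $N$ functionals at the cost of a factor $\sqrt{\log N}$, which for a general norm is of order $\sqrt d$. Juditsky and Nemirovski [19] combine linear statistics with a projection step, as we do, and prove near-optimality for particular families of sets and norms. Neykov [21] determines the rate for Euclidean loss. We know of no earlier formula that is accurate to a logarithm for all norms and all symmetric convex sets.

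Several ingredients of our proof have predecessors. Covers are extracted from learning rules in [7] and [15], and fractional covers are used for lower bounds by Chen et al. [11]. Chaining with divergences appears in Audibert and Bousquet [4] and in Asadi, Abbe and Verdú [3]. Our use of convex hulls in place of nets is related to the convexified packings of Artstein, Milman, Szarek and Tomczak-Jaegermann [2]. The interpolation between two norms is related to van Handel [24].

## 2 Surrogates from selection rules

Let $H$ be a real Hilbert space. Let $\Theta\subset H$ be nonempty, closed, bounded and convex, with $\Theta=-\Theta$, and let $T\subset H$ be nonempty, countable and bounded. Define the seminorm
$$|x|_\Theta=\sup_{\theta\in\Theta}\langle\theta,x\rangle .$$
For a probability distribution $Q$ on $T$, write $\overline Q=\sum_sQ(s)\,s$ for its mean.

**Assumption 1** *There are numbers $n,\rho>0$ and a distribution $\nu$ on $T$ with the following property. For every $\theta\in\Theta$, some distribution $Q_\theta$ on $T$ satisfies*
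$$\mathrm{KL}(Q_\theta,\nu)\le n\|\theta\|^2\qquad\text{and}\qquad\langle\theta,\overline Q_\theta\rangle\ge\sup_{t\in T}\langle\theta,t\rangle-\rho .$$

In the applications, $Q_\theta$ is the distribution of the output of a selection rule when the parameter is $\theta$, and $\nu$ is its distribution when the data are pure noise. This is all that we use about the rule.

**Theorem 1** *Let Assumption 1 hold. Fix $t_0\in T$, a positive number $D\ge\operatorname{diam}T$, a number $\epsilon>4\rho$ and an integer $J\ge0$. Put*
$$r_j=2^j\max\Big\{\frac1{\sqrt{8n}},\ \frac{\epsilon}{2D}\Big\}.$$
*Then there are maps $v_0,\dots,v_J:T\to H$, and for each $t\in T$ distributions $Q_{t,0},\dots,Q_{t,J-1}$ on $T$, such that*
$$\|v_j(s)\|\le\frac{\epsilon}{r_j},\qquad \mathrm{KL}(Q_{t,j},\nu)\le4nr_j^2 \tag{2}$$
*and, for every $t\in T$,*
$$\Big|\,t-t_0-\sum_{j=0}^{J-1}\sum_{s\in T}Q_{t,j}(s)\,v_j(s)-v_J(t)\Big|_\Theta\le(J+1)\epsilon . \tag{3}$$

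The two bounds in (2) balance each other. As $j$ increases, the distributions may move further from $\nu$, but the vectors being averaged get shorter. Each level will therefore contribute $O(\epsilon)$ to the noise of the estimate. The remainder in (3) will be bias.

The proof uses the following consequence of convexity and symmetry.

**Lemma 1** *Let $Z\subset H$ be nonempty and convex, and let $x\in H$, $r>0$ and $0\le\delta<\epsilon$. Suppose that*
$$\langle\theta,x\rangle\le\sup_{z\in Z}\langle\theta,z\rangle+\delta\qquad\text{for all }\theta\in\Theta\text{ with }\|\theta\|\le r .$$
*Then $x=z+v+b$, with $z\in Z$, $\|v\|\le\epsilon/r$ and $|b|_\Theta\le\epsilon$.*

**Proof.** The set $Z+\{v:\|v\|<\epsilon/r\}+\{b:|b|_\Theta\le\epsilon\}$ is open and convex. If it does not contain $x$, the separation theorem gives $\varphi\ne0$ with
$$\langle\varphi,x\rangle\ge\sup_{z\in Z}\langle\varphi,z\rangle+\epsilon\frac{\|\varphi\|}{r}+\epsilon\,g(\varphi),\qquad g(\varphi)=\sup_{|b|_\Theta\le1}\langle\varphi,b\rangle .$$
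In particular, $g(\varphi)$ is finite. Rescale $\varphi$ so that $\max\{\|\varphi\|/r,\,g(\varphi)\}=1$. Then $\|\varphi\|\le r$, and $\varphi\in\Theta$ by the bipolar theorem. Also $\langle\varphi,x\rangle\ge\sup_Z\langle\varphi,z\rangle+\epsilon$, which contradicts the hypothesis. ∎

**Proof of Theorem 1.** We begin with the smallest radius. For $\theta\in\Theta$, let $\omega(\theta)=\sup_{s,t\in T}\langle\theta,t-s\rangle$. If $\|\theta\|^2\le1/(8n)$, Pinsker's inequality shows that $Q_\theta$ and $Q_{-\theta}$ are both within total variation distance $1/4$ of $\nu$. Applying Assumption 1 to $\theta$ and $-\theta$, we get
$$\omega(\theta)\le2\rho+\langle\theta,\overline Q_\theta-\overline Q_{-\theta}\rangle\le2\rho+\frac{\omega(\theta)}2 .$$
Thus
$$\omega(\theta)\le4\rho\qquad\text{whenever }\|\theta\|^2\le\frac1{8n}. \tag{4}$$
If $\|\theta\|\le\epsilon/(2D)$, then $\omega(\theta)\le\epsilon/2$ by the Cauchy–Schwarz inequality. Hence Lemma 1 applies to every $x\in T$, with $Z=\{t_0\}$, $r=r_0$ and $\delta=\max\{4\rho,\epsilon/2\}$.

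For $j\ge1$, consider the set
$$Z_j=\{\overline Q:\ \mathrm{KL}(Q,\nu)\le nr_j^2\}.$$
It is convex, and it contains $\overline Q_\theta$ whenever $\theta\in\Theta$ and $\|\theta\|\le r_j$. Hence Lemma 1 applies to every $x\in T$, with $Z=Z_j$, $r=r_j$ and $\delta=\rho$.

For every $s\in T$ and $0\le j\le J$, we have now obtained a distribution $P_{j,s}$ on $T$ and a decomposition
$$s=\overline P_{j,s}+v_j(s)+b_j(s),\qquad\|v_j(s)\|\le\frac\epsilon{r_j},\qquad|b_j(s)|_\Theta\le\epsilon. \tag{5}$$
Here $P_{0,s}$ is the point mass at $t_0$, and $\mathrm{KL}(P_{j,s},\nu)\le nr_j^2$ for $j\ge1$.

Since $P_{j,s}$ is supported on $T$, the decomposition can be iterated. Given $t$, define a Markov chain by setting $s_{J+1}=t$ and drawing $s_j$ from $P_{j,s_{j+1}}$ for $j=J,\dots,0$. It ends at $s_0=t_0$. Taking expectations in (5) and summing over $j$ gives
$$t-t_0=\sum_{j=0}^J\big(\mathbb Es_{j+1}-\mathbb Es_j\big)=\sum_{j=0}^J\mathbb Ev_j(s_{j+1})+\sum_{j=0}^J\mathbb Eb_j(s_{j+1}).$$
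For $j<J$, let $Q_{t,j}$ be the distribution of $s_{j+1}$. It is a mixture of the distributions $P_{j+1,s}$, so by convexity its divergence from $\nu$ is at most $nr_{j+1}^2=4nr_j^2$. Finally, $\mathbb Ev_J(s_{J+1})=v_J(t)$, and the last sum has seminorm at most $(J+1)\epsilon$. This proves (2) and (3). ∎

## 3 Applications

### 3.1 Estimating all errors

We return to the setting of the introduction, in which $\mu$ is known.

**Assumption 2** *The model $\Theta$ is a nonempty convex set of measurable functions with values in $[-1,1]$, and $\Theta=-\Theta$.*

Equivalently, the admissible distributions are closed under mixing and under flipping all labels. Examples include the set of all regression functions, its intersections with Hölder, Besov and reproducing kernel balls, and the symmetric convex hull of any set of classifiers.

**Theorem 2** *Under Assumption 2, for every class $\mathcal F$ and every $n\ge1$,*
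$$S_n\le U_n\le K_n\le(48\log_2n+256)\,S_n .$$
*Moreover, if $S_n>0$, then $K_n\le\big(96\log_2(1/S_n)+16\big)S_n$.*

Restricting an estimate to a subclass cannot increase its error. So a rule that selects well from $\mathcal F$ yields a single estimate that selects well from every subclass at once, including subclasses chosen after seeing the data.

**Proof.** If $\widehat f$ minimizes $\widehat L$ to within $\gamma$, then $L(\widehat f)-\inf_{\mathcal F}L\le\operatorname{osc}(\widehat L-L)+\gamma$. This gives $S_n\le U_n$.

For a bounded function $u$, define the centered variable
$$\xi(u)=\frac1n\sum_{i=1}^nY_iu(X_i)-\langle\eta,u\rangle .$$
For any family of surrogates,
$$2\big(\widehat L_W(f)-L(f)\big)=\langle\eta,f-w_f\rangle-\xi(w_f). \tag{6}$$
The products $\sigma_iY_i$ are fair signs independent of the $X_i$. By symmetrization, both $\mathbb E\sup_f\xi(w_f)$ and $\mathbb E\sup_f(-\xi(w_f))$ are therefore at most $2M_n(W)$. Hence $\mathbb E\operatorname{osc}(\widehat L_W-L)\le\beta(W)+2M_n(W)$, and $U_n\le K_n$.

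It remains to bound $K_n$. The expected excess loss of any rule is continuous in $\eta\in L^2(\mu)$. Replacing $\Theta$ by its closure thus changes neither $S_n$ nor $K_n$, and we assume that $\Theta$ is closed.

Fix $\epsilon>8S_n$. Choose $0<\rho<\epsilon/4$ and a rule whose expected excess loss is at most $\rho/2$ on $\Theta$. Let $Q_\eta$ be the distribution of its output, and let $\nu=Q_0$. Given $X_i$, the $\chi^2$ divergence of $Y_i$ from a fair sign is $\eta(X_i)^2$. By data processing,
$$\mathrm{KL}(Q_\eta,\nu)\le\sum_{i=1}^n\mathbb E\,\eta(X_i)^2=n\|\eta\|^2 .$$
So Assumption 1 holds with $T=\mathcal F$.

Apply Theorem 1 with $D=2$, any $f_0\in\mathcal F$ as the base point, and the least $J\ge0$ such that $r_J\ge1$. Since $r_0\ge(8n)^{-1/2}$, $r_0\ge\epsilon/4>2S_n$ and $S_n\le1$, we have
$$J\le\min\Big\{\tfrac12\log_2n+\tfrac52,\ \log_2(1/S_n)\Big\}. \tag{7}$$
Truncate the functions $v_j(s)$, and define the surrogates by
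$$u_j(s)=v_j(s)\,\mathbb 1\{|v_j(s)|\le\epsilon/r_j^2\},\qquad w_f=f_0+\sum_{j=0}^{J-1}\sum_{s}Q_{f,j}(s)\,u_j(s). \tag{8}$$

We first bound the bias. Since $|\eta|\le1$,
$$|v_j(s)-u_j(s)|_\Theta\le\int|v_j(s)-u_j(s)|\,d\mu\le\frac{\|v_j(s)\|^2}{\epsilon/r_j^2}\le\epsilon .$$
Also $|v_J(f)|_\Theta\le\|v_J(f)\|\le\epsilon$. Together with (3), this gives
$$\beta(W)\le(2J+2)\epsilon. \tag{9}$$

Next we bound the noise. Let $\lambda_j=r_j^2/\epsilon$. Then $\lambda_j|u_j(s)|\le1$ and $\lambda_j^2\|u_j(s)\|^2\le r_j^2$. By (13) below, the variables
$$V_j^\pm=e^{-nr_j^2}\sum_s\nu(s)\exp\big(\pm n\lambda_j\,\xi(u_j(s))\big)$$
satisfy $\mathbb EV_j^\pm\le1$, whatever the value of $\eta$. By the variational inequality (12) and by (2), simultaneously for all $f$,
$$\pm\sum_sQ_{f,j}(s)\,\xi(u_j(s))\le\frac{4nr_j^2+nr_j^2+\log V_j^\pm}{n\lambda_j}=5\epsilon+\frac{\epsilon}{nr_j^2}\log V_j^\pm. \tag{10}$$

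Now take $\eta=0$, so that the labels are fair signs and $M_n(W)=\mathbb E\sup_f\xi(w_f)$. We have $\mathbb E\xi(f_0)=0$, and $\mathbb E\log V_j^+\le0$ by Jensen's inequality. Summing (10) over $j<J$ gives $M_n(W)\le5J\epsilon$.

With (9), we obtain $K_n\le(12J+2)\epsilon$. Both claims follow from (7) on letting $\epsilon$ decrease to $8S_n$. ∎

### 3.2 Classification and regression

Suppose that $L^2(\mu)$ is separable, and take $\mathcal F$ dense in the set of all classifiers. Then $S_n$ is the minimax excess loss over the Bayes classifier. Let
$$A_n=\inf_{\widehat\eta}\sup_{\eta\in\Theta}\mathbb E\int|\widehat\eta-\eta|\,d\mu$$
be the minimax risk of estimating the regression function in $L^1$.

**Corollary 1** *In this setting, under Assumption 2,*
$$S_n\le A_n\le(96\log_2n+512)\,S_n .$$

No entropy or richness condition on $\Theta$ is needed. Classification can be polynomially faster than regression under margin conditions (Audibert and Tsybakov [5]). This is consistent with the corollary, because margin conditions are not preserved under mixing.

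**Proof.** The excess loss of the classifier $\operatorname{sign}\widehat\eta$ is at most $\int|\widehat\eta-\eta|\,d\mu$, so $S_n\le A_n$.

For the other direction, write $L_\eta$ for the loss under $\eta$. Since $\mathcal F$ is dense,
$$\operatorname{osc}(L_\eta-L_{\eta'})=\int|\eta-\eta'|\,d\mu .$$
Given an estimate $\widehat L$, let $\widehat\eta$ minimize $\operatorname{osc}(\widehat L-L_{\eta'})$, to within $\gamma$, over a countable dense subset of $\Theta$. By the triangle inequality,
$$\int|\widehat\eta-\eta|\,d\mu\le2\operatorname{osc}(\widehat L-L_\eta)+\gamma .$$
Thus, for any model,
$$A_n\le2U_n. \tag{11}$$
Theorem 2 completes the proof. ∎

### 3.3 Penalization over a sequence of classes

Let $\mathcal F_1,\mathcal F_2,\dots$ be classes with minimax selection risks $S_n(\mathcal F_k)$. Put
$$\epsilon_k=8S_n(\mathcal F_k)+\sqrt{\frac{\log(k+1)}n},\qquad C_n(k)=(2\log_2n+40)\,\epsilon_k .$$
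Let $\widehat L_k$ be the estimate defined by the surrogates (8) for the class $\mathcal F_k$, with $\epsilon=\epsilon_k$. Let $f_n$ minimize $\widehat L_k(f)+C_n(k)$ over all $k$ and $f\in\mathcal F_k$, to within $1/\sqrt n$.

**Theorem 3** *Under Assumption 2, for every $\eta\in\Theta$ and $y>0$, the following hold with probability at least $1-4e^{-y}$. For all $k$ and all $f\in\mathcal F_k$,*
$$|\widehat L_k(f)-L(f)|\le C_n(k)+\frac{14y}{\sqrt n},$$
*and*
$$L(f_n)\le\inf_k\Big[\inf_{f\in\mathcal F_k}L(f)+2C_n(k)\Big]+\frac{28y+1}{\sqrt n}.$$

A bound of the second kind can also be obtained by running a minimax rule for each class and comparing the results on held-out data. What the theorem adds is that penalized minimization of an empirical average achieves it, up to the logarithm, while estimating the error of every candidate.

**Proof.** Fix $k$ and $x>0$, and write $\epsilon=\epsilon_k$. By Markov's inequality, with probability at least $1-2\sum_{j\ge0}e^{-x-j}\ge1-4e^{-x}$, we have $\log V_j^\pm\le x+j$ for all $j<J$ and both signs. By Hoeffding's inequality, with probability at least $1-2e^{-x}$,
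$$|\xi(f_0)|\le\sqrt{\frac{2x}n}\le\epsilon+\frac{x}{2n\epsilon}.$$
Since $r_j\ge2^j\epsilon/4$,
$$\sum_{j\ge0}\frac{\epsilon(x+j)}{nr_j^2}\le\frac{16}{n\epsilon}\Big(\frac{4x}3+\frac49\Big)\le\frac{22x+8}{n\epsilon}.$$
Combining these bounds with (6), (9) and (10), we find that with probability at least $1-6e^{-x}$,
$$2\sup_{f\in\mathcal F_k}|\widehat L_k(f)-L(f)|\le(7J+3)\epsilon+\frac{23x+8}{n\epsilon}.$$

Take $x=2\log(k+1)+y$. As $n\epsilon^2\ge\log(k+1)\ge\log2$, the right-hand side is at most $(7J+61)\epsilon+28y/\sqrt n$. By (7), this is at most $2C_n(k)+28y/\sqrt n$. The failure probabilities sum to $6e^{-y}\sum_{k\ge1}(k+1)^{-2}<4e^{-y}$, which proves the first claim. For the second, apply the first to $f_n$ and to each competitor. ∎

### 3.4 Gaussian observations and arbitrary norms

Suppose now that we observe $Y=\theta+G/\sqrt n$, where $G$ is a standard Gaussian vector in $\mathbb R^d$. The parameter lies in a nonempty compact convex set with $\Theta=-\Theta$. Let $N$ be any norm on $\mathbb R^d$, and let $B$ be the unit ball of its dual. Define
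$$A=\inf_{\widehat\theta}\sup_{\theta\in\Theta}\mathbb E\,N(\widehat\theta-\theta),\qquad S=\inf_{\widehat t\in B}\sup_{\theta\in\Theta}\mathbb E\big[N(\theta)-\langle\theta,\widehat t\,\rangle\big].$$
Thus $A$ is the minimax risk of estimating $\theta$, and $S$ is that of finding a functional at which $\theta$ nearly attains its norm. With $\Theta^\circ=\{x:|x|_\Theta\le1\}$, put
$$K=\inf\Big\{\beta+\frac1{\sqrt n}\,\mathbb E\sup_{w\in W}\langle G,w\rangle\ :\ \beta>0,\ W\text{ bounded},\ B\subset W+\beta\,\Theta^\circ\Big\}.$$

**Theorem 4** *Let $R=\max_{\theta\in\Theta}\|\theta\|$, and let $J$ be the least nonnegative integer with $4^J\ge8\min\{d,nR^2\}$. Then*
$$\frac S4\le\frac A2\le K\le(16J+8)\,S .$$

In particular, $K$ determines $A$ within a factor $O(\log(2d))$. Linear estimates of $\theta$ can be far from minimax; see Donoho, Liu and MacGibbon [14]. The estimate below escapes this because, although it estimates each $\langle\theta,t\rangle$ linearly in $Y$, it depends nonlinearly on $t$.

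**Proof.** Given $\widehat\theta$, choose $\widehat t\in B$ with $\langle\widehat\theta,\widehat t\,\rangle=N(\widehat\theta)$. Then $N(\theta)-\langle\theta,\widehat t\,\rangle\le2N(\widehat\theta-\theta)$, so $S\le2A$.

Let $T$ be a countable, symmetric, dense subset of $B$. Given $\beta$ and $W$ as in the definition of $K$, choose $w_t\in W$ with $|t-w_t|_\Theta\le\beta$ for each $t\in T$. Put $\ell(t)=\langle Y,w_t-w_{-t}\rangle/2$. Then
$$\sup_{t\in T}|\ell(t)-\langle\theta,t\rangle|\le\beta+\frac{\sup_W\langle G,w\rangle+\sup_W\langle-G,w\rangle}{2\sqrt n}.$$
Choose $\widehat\theta$ to minimize $\sup_t|\ell(t)-\langle\theta',t\rangle|$ over $\theta'\in\Theta$. Then $N(\widehat\theta-\theta)$ is at most twice the left-hand side. Hence $A\le2K$.

For the last inequality, fix $\epsilon>4S$. The divergence of the distribution of $Y$ from that of pure noise is $n\|\theta\|^2/2$. A nearly minimax rule, with its output rounded to $T$, therefore gives Assumption 1 for some $\rho<\epsilon/4$. Apply Theorem 1 with the given $J$, and set
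$$w_t=t_0+\sum_{j<J}\sum_sQ_{t,j}(s)\,v_j(s).$$
By (12), (2) and Jensen's inequality, for every $\lambda>0$,
$$\mathbb E\sup_t\sum_sQ_{t,j}(s)\langle G,v_j(s)\rangle\le\frac{4nr_j^2}\lambda+\frac{\lambda\epsilon^2}{2r_j^2}.$$
The minimum over $\lambda$ is $2\sqrt2\,\epsilon\sqrt n$.

It remains to account for $v_J(t)$. We have $r_J\ge\min\{R,\sqrt{d/n}\}$. If $r_J\ge R$, then $|v_J(t)|_\Theta\le\epsilon$, and we count this term as bias. Otherwise we add it to $w_t$, which increases the normalized Gaussian average by at most $\epsilon\,\mathbb E\|G\|/(r_J\sqrt n)\le\epsilon$. Passing from $T$ to $B$ increases the bias by an arbitrarily small amount. In either case, (3) gives
$$K\le(J+1)\epsilon+2\sqrt2\,J\epsilon+\epsilon\le(4J+2)\epsilon .$$
Letting $\epsilon$ decrease to $4S$ finishes the proof. ∎

## 4 Information and concentration inequalities

The following facts may be found in [8] and [26]. The divergence $\mathrm{KL}(Q,\nu)$ is convex in $Q$, is additive over products, does not increase under randomized maps, and is at most the $\chi^2$ divergence. Pinsker's inequality bounds the total variation distance by $\sqrt{\mathrm{KL}(Q,\nu)/2}$. The variational inequality of Donsker and Varadhan states that, for bounded $\phi$,
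$$\sum_sQ(s)\phi(s)\le\mathrm{KL}(Q,\nu)+\log\sum_s\nu(s)e^{\phi(s)}. \tag{12}$$

Let $Z_1,\dots,Z_n$ be independent, with $|Z_i|\le1$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$\mathbb E\exp\Big(\sum_i(Z_i-\mathbb EZ_i)\Big)\le\exp\Big(\sum_i\mathbb EZ_i^2\Big). \tag{13}$$
By Hoeffding's inequality, the average of the $Z_i$ exceeds its mean by $x$ with probability at most $e^{-nx^2/2}$.

Finally, a chi-squared variable with $m$ degrees of freedom satisfies
$$\mathbb P\big[\,|\chi_m^2/m-1|\ge x\,\big]\le2e^{-mx^2/8},\qquad0<x<1. \tag{14}$$

## 5 Examples

### 5.1 The hypotheses

In the first three examples, the data are i.i.d. on $[0,1]$, and $\mathcal F$ contains the constants $\pm1$ and is dense among all classifiers for Lebesgue measure.

*Symmetry.* Let $\mu$ be uniform and let $\Theta_+=\{\eta:1/2\le\eta\le1\}$, which is convex. The constant classifier $1$ is always optimal, so $S_n=0$. Now let $\eta=3/4\pm1/4$, with independent fair signs on $m$ equal cells. On a cell containing no data, every estimate of $\eta$ has expected absolute error at least $1/4$. Letting $m\to\infty$ gives $A_n\ge1/4$, so $U_n\ge1/8$ by (11).

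*Convexity.* The model $\Theta_+\cup(-\Theta_+)$ is symmetric. Predicting the majority label gives $S_n\le e^{-n/8}$, while still $U_n\ge1/8$.

*Knowledge of the marginal.* Let $\Theta$ consist of the constants $a\in[-1,1]$. The majority label has excess loss at most $|a|e^{-na^2/2}\le n^{-1/2}$, whatever $\mu$ is. For $a=1$, estimating all losses amounts to estimating the density of $\mu$ in $L^1$. This cannot be done at any uniform rate if the density is unknown and arbitrary.

*Selecting within the class.* Let $f$ and $g$ take values $\pm1$, with $\langle f,g\rangle=\gamma>0$. Take $\mathcal F=\{f,-f\}$, $\Theta=\{ag:|a|\le1\}$ and $n$ odd. By (4), $S_n\ge\gamma/(4\sqrt{8n})$.

Now allow the rule to leave $\mathcal F$, and let it return $g$ multiplied by the majority of the signs $Y_ig(X_i)$. For $a\ge0$, the mean $\psi(a)$ of this majority satisfies $\psi(0)=0$ and
$$\psi'(a)=n\binom{n-1}{(n-1)/2}\Big(\frac{1-a^2}4\Big)^{(n-1)/2}.$$
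Hence $\psi(a)\ge c\min\{1,a\sqrt n\}$ for a universal $c>0$. If $\gamma\le c$, the expected excess loss over $\mathcal F$ is
$$\frac{|a|}{2}\big(\gamma-\psi(|a|)\big)\le\frac{\gamma^2}{2c\sqrt n}.$$
Its ratio to $S_n$ tends to zero with $\gamma$.

### 5.2 The logarithmic factor

The next example shows that the factor $O(\log(nR^2))$ in Theorem 4 is optimal up to an iterated logarithm.

**Theorem 5** *For every integer $q\ge2$, there are a dimension, a norm and a compact symmetric convex set for which, with $n=1$,*
$$R^2\le2(256q^5)^q,\qquad A\le10,\qquad K\ge\sqrt{2/\pi}\;q .$$

**Proof.** Let $m_j=(256q^5)^j$. Consider the tree whose nodes at depth $j\le q$ are the sequences $(s_1,\dots,s_j)$, with $s_i\in\{-1,1\}^{m_i}$. For $1\le j\le q$, give each node $v$ at depth $j-1$ its own block of $m_j$ coordinates. Write $x_v$ for the restriction of a vector $x$ to this block, and $|x_v|=\|x_v\|/\sqrt{m_j}$.

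For a leaf $p=(s_1,\dots,s_q)$, let $\theta_p$ equal $s_j$ on the block of $(s_1,\dots,s_{j-1})$, for each $j$, and zero elsewhere. Define $t_p$ in the same way, with $s_j/m_j$ in place of $s_j$. Put
$$\Theta=\operatorname{conv}\{\pm\theta_p\},\qquad N(x)=\max_p|\langle x,t_p\rangle| .$$
Varying the signs, starting from the last level, shows that the $t_p$ span the space. So $N$ is a norm. By the Cauchy–Schwarz inequality, $N(x)$ is at most the largest sum of the $|x_v|$ along a path from the root. Also $R^2=\sum_{j=1}^q m_j\le2m_q$.

*Lower bound on $K$.* Let $p(G)$ be the leaf reached from the root by following, at each node $v$, the signs of $G_v$. Then $\mathbb E[G\mid p(G)]=\sqrt{2/\pi}\,\theta_{p(G)}$. If $w_p\in W$ satisfies $|t_p-w_p|_\Theta\le\beta$ for every $p$, then
$$\mathbb E\sup_{w\in W}\langle G,w\rangle\ge\mathbb E\langle G,w_{p(G)}\rangle=\sqrt{2/\pi}\;\mathbb E\langle\theta_{p(G)},w_{p(G)}\rangle\ge\sqrt{2/\pi}\,(q-\beta).$$
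Adding $\beta$ gives $K\ge\sqrt{2/\pi}\,q$.

*Upper bound on $A$.* Call an internal node $v$ *active* if $|Y_v|^2>1+2/q^2$. Call a node *marked* if it or one of its descendants is active. For active $v$, let $\widehat\theta_v$ be the orthogonal projection of $Y_v$ onto the span of the sign vectors that label its marked children. For inactive $v$, let $\widehat\theta_v=0$.

Write $\theta=\sum_p\alpha_p\theta_p$, with $\sum_p|\alpha_p|\le1$, and let $a_v$ be the sum of the $|\alpha_p|$ over the leaves in the subtree of $v$. Then $|\theta_v|\le a_v\le1$. Call $v$ *heavy* if $a_v>1/q$. There are fewer than $q$ heavy nodes at each depth.

Let $\mathcal E$ be the event that
$$\big|\,|Y_v|^2-1-|\theta_v|^2\big|\le1/q^2\qquad\text{for all internal nodes }v .$$
By (14), and the Gaussian tail bound for the cross term, a node at depth $j-1$ violates this with probability at most
$$4\exp\big(-m_j/(32q^4)\big)=4\exp(-8qm_{j-1}).$$
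There are at most $4^{m_{j-1}}$ such nodes, so $\mathbb P[\mathcal E^c]\le4qe^{-6q}\le1/q$.

On $\mathcal E$, every active node is heavy, and hence so is every marked node. Every inactive node has $|\theta_v|\le\sqrt3/q$. Along any path, the sum of the errors $|\widehat\theta_v-\theta_v|$ then has three parts.

1. The inactive nodes contribute at most $\sqrt3$.

2. At an active node $v$, the part of $\theta_v$ removed by the projection has normalized length at most the sum of $a_u$ over the unmarked children $u$ of $v$. As $v$ runs through the active nodes of the path, these children have disjoint subtrees, because a child leading to a later active node is marked. These terms therefore total at most $1$.

3. At an active node $v$, the projected noise is no longer than the projection of $G_v$ onto the span of the sign vectors of its heavy children. This span is nonrandom and has dimension less than $q$. Summed over all heavy internal nodes, the normalized lengths of these projections have expectation at most $q^2\sqrt{q/m_1}\le1$.

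Thus $\mathbb E\big[N(\widehat\theta-\theta)\mathbb 1_{\mathcal E}\big]\le2+\sqrt3$. Finally, replace $\widehat\theta$ by a point of $\Theta$ nearest to it in the norm $N$. This at most doubles the error, and makes it at most $2q$ in all cases. Hence $A\le2(2+\sqrt3)+2<10$. ∎
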